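# Control of a Two-Step Anaerobic Digester with Quantized Methane Measurements: When Steady States Decide Global Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the four-variable model AM2 of anaerobic digestion, with Monod–Haldane or similar kinetics, when only the methane flow is measured, possibly through finitely many levels. The dilution rate is a positive nondecreasing function of this measurement. It saturates below the set-point, and its lowest value is not critical for washout. Without biomass retention, we prove that the operating point is globally asymptotically stable if and only if it is the only positive equilibrium of the closed loop, sliding equilibria included. With retention, the same equivalence holds under one condition on the kinetics and one on the feed. Under these two conditions, every stable operating point can be globally stabilized with finitely many levels. Some restriction is unavoidable: for any amount of retention, there are Monod–Haldane digesters whose closed loop has a unique positive equilibrium and also a periodic orbit. When biomass is removed at less than half the dilution rate, the kinetic condition is sharp for Monod–Haldane growth.

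## I. Introduction

Few variables of an anaerobic digester can be monitored on line. The gas flow is usually the only cheap signal, and it may be known only coarsely. The process nevertheless needs feedback. At a productive dilution rate it is often bistable, and an accumulation of volatile fatty acids can wash out the methanogens.

Mairet and Gouzé [1] addressed this problem for one substrate and one biomass. They assign a dilution rate to each range of the gas flow, and give inequalities on the steady-state outputs that are sufficient for global stability. Under these inequalities, the output increases along trajectories until the last range is reached.

In a digester, however, the inhibiting acids are produced by a first population, which is not measured and is subject to the same dilution. Part of the biomass is also commonly retained in the reactor. The standard model with these two features is AM2 [2]. In this model the methane flow can decrease from any value, for instance when the acidogens are scarce. The transition graph between ranges then has cycles and no longer determines the dynamics.

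The equilibria of AM2 in open loop are completely described [3], [4]. In closed loop, a dilution proportional to the gas flow globally stabilizes the one-step model [5], and more generally a class of positive systems whose single uncertain term is measured [6]. Specific stabilizing feedbacks have been designed for AM2 from real-valued measurements [7], as have switching strategies for its start-up [8]. To our knowledge, no global result is available for AM2 with quantized measurements, and no necessary and sufficient condition is known for a general class of methane feedbacks. For monotone input/output systems, the effect of a positive feedback can be read from the steady-state characteristic [9]. That theory does not apply here, because the open loop can be bistable and the output is not monotone in the state.

We show that steady states still decide global stability for nondecreasing saturated laws (Theorem 1). Without retention, this holds for all feeds and all kinetics of our class. With retention, we assume a kinetic condition (H1) and a feed condition (H2). The parameters of [2] satisfy (H1) with a margin of more than a factor ten. Condition (H2) holds in particular when the acids in the feed do not exceed the inhibition threshold. We also show that retention can make the criterion false when (H1) fails (Theorem 2). The proof of stability uses no Lyapunov function. It examines the points of a limit set at which three combinations of the substrate concentrations are extremal.

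Section II presents the model and the feedbacks, and Section III collects open-loop properties. The criterion is proved in Section IV. Section V treats the choice of the levels, an example, and the failure of the criterion. Two proofs are deferred to the Appendix.

## II. Framework

### A. Model presentation

Acidogens $x_1$ convert an organic substrate $s_1$ into acids $s_2$, which methanogens $x_2$ convert into methane:

$$
\begin{cases}
\dot s_1=u(S_1-s_1)-\mu_1(s_1)x_1,\\
\dot x_1=\alpha(\mu_1(s_1)-u)x_1,\\
\dot s_2=u(S_2-s_2)+\mu_1(s_1)x_1-\mu_2(s_2)x_2,\\
\dot x_2=\alpha(\mu_2(s_2)-u)x_2.
\end{cases}\tag{1}
$$

Here $u$ is the dilution rate, and $S_1>0$, $S_2\ge0$ describe the feed. Biomass leaves at the rate $\alpha u$, with $\alpha\in(0,1]$, so $\alpha=1$ means no retention. System (1) is the model of [2], with yields $k_1,k_2,k_3$, after a change of units. The first substrate is multiplied by $k_2/k_1$, the biomasses by $\alpha k_2$ and $\alpha k_3$, and the growth rates by $1/\alpha$.

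We write (1) as $\dot\xi=f(\xi,u)$, with $\xi=(s_1,x_1,s_2,x_2)$ in the open positive orthant, which is forward invariant. We set $S=S_1+S_2$ and $y_i=\mu_i(s_i)x_i$. Up to a constant factor, the methane flow is $y=y_2$.

Throughout the paper, the growth rates are $C^2$ on $[0,\infty)$, vanish at $0$ and are positive elsewhere. We assume that:

- $\mu_1'>0$;
- $\mu_2'>0$ on $(0,\bar s)$ and $\mu_2'<0$ on $(\bar s,\infty)$, for some $\bar s>0$;
- $1/\mu_2$ is convex.

The main example is the Monod–Haldane pair

$$
\mu_1(s)=\frac{\bar\mu_1s}{K_1+s},\qquad \mu_2(s)=\frac{\bar\mu_2s}{K_2+s+s^2/K_I}.\tag{2}
$$

### B. Quantized measurements and control

A sensor with thresholds $0=\theta_0<\theta_1<\dots<\theta_n=\infty$ reports which of $n$ regions contains $y$. Given rates $0<D_1<\dots<D_n$, the corresponding *quantized law* is

$$
\kappa(y)=D_i\quad\text{for }\theta_{i-1}\le y<\theta_i.\tag{3}
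$$

More generally, we consider any bounded nondecreasing function $\kappa$ that is continuous at $0$, with $D_1:=\kappa(0)>0$. As in [1], jumps are filled in. A closed-loop solution is an absolutely continuous solution of (1) with

$$
u(t)\in U(y(t))\ \text{ for almost all }t,\qquad U(y)=[\kappa(y^-),\kappa(y^+)],
$$

where $\kappa=D_1$ on negative arguments. A closed-loop equilibrium is a constant solution, so equilibria of sliding modes are included.

For uncertain measurements, $U$ is replaced by

$$
U_\varepsilon(y)=[\kappa((y-\varepsilon)^-),\kappa((y+\varepsilon)^+)].
$$

For a law (3), this means that adjacent regions overlap.

These differential inclusions are upper semicontinuous with compact convex values. We use three standard facts about them [10, §§7, 12].

- Solutions exist, although they need not be unique. Our stability statements concern all of them.
- Given a sequence of inclusions whose graphs approach the graph of a fixed one, a locally uniform limit of their solutions solves the fixed inclusion (the *closure property*).
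- The $\omega$-limit set of a bounded solution is nonempty and compact. Through each of its points passes a solution that is defined on $\mathbb R$ and stays in the set.

## III. Model analysis with a constant dilution

For $0<D<\min\{\sup\mu_1,\mu_2(\bar s)\}$, let $\lambda(D)=\mu_1^{-1}(D)$, and let $s_a(D)<\bar s<s_b(D)$ be the roots of $\mu_2(s)=D$. For $j=a,b$, define

$$
r_1(D)=S_1-\lambda(D),\qquad r_j(D)=S_2+r_1(D)-s_j(D),\qquad y_j(D)=Dr_j(D).
$$

The functions $r_1$, $r_a$ and $s_b$ are decreasing, and $s_a$ is increasing. Moreover, $r_b(D)\to-\infty$ as $D\to0$.

The positive equilibria for $u\equiv D$ are those of the two points

$$
\xi_j(D)=(\lambda(D),r_1(D),s_j(D),r_j(D)),\qquad j=a,b,
$$

that have positive coordinates. Their outputs are $y_j(D)$. At these points the Jacobian is block triangular, and the blocks have characteristic polynomials $p^2+(D+\mu_i'x_i)p+\alpha D\mu_i'x_i$. Hence $\xi_a(D)$ is locally exponentially stable and $\xi_b(D)$ is a saddle.

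We will use the variables

$$
c_1=S_1-s_1,\qquad c_2=S-s_1-s_2,\qquad v_i=x_i-\alpha c_i.
$$

Thus $c_i$ is the amount of substrate consumed by step $i$, and $s_2=S_2+c_1-c_2$. For any input,

$$
\dot c_i=y_i-uc_i,\qquad \dot v_i=\alpha u\big((1-\alpha)c_i-v_i\big)=\alpha u(c_i-x_i).\tag{4}
$$

For constant $u$, the first step is a planar cooperative system in $(c_1,v_1)$. If it is at equilibrium, the second step is a planar cooperative system in $(c_2,v_2)$. Bounded solutions of such systems converge to equilibria [11, Ch. 3].

Let $\dot y(\xi,D)$ denote the derivative of $y$ along $f(\cdot,D)$. The next lemma extends Lemma 3 of [1].

**Lemma 1.** *Let $\sigma=S_2+(y_1-y)/D$. Then $\dot y(\xi,D)>0$ in each of the following cases:*

*(i) $\alpha=1$ and $s_a(D)<\sigma<s_b(D)$;*

*(ii) $s_2\le s_a(D)<\sigma$.*

*Proof.* We have $\dot s_2=D(\sigma-s_2)$. The convex function $1/\mu_2$ lies above its tangent at $s_2$. Therefore

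$$
\begin{aligned}
\frac{\dot y}{y}&=D\frac{\mu_2'(s_2)}{\mu_2(s_2)}(\sigma-s_2)+\alpha(\mu_2(s_2)-D)\\
&\ge\mu_2(s_2)\Big(1-\frac{D}{\mu_2(\sigma)}\Big)+(1-\alpha)(D-\mu_2(s_2)),
\end{aligned}
$$

where the inequality holds for every positive number $\sigma$. This proves (i). In case (ii), the expression on the first line is strictly increasing in $\sigma$, and the inequality shows that it is nonnegative at $\sigma=s_a(D)$. ∎

## IV. Control with quantized measurements

### A. Control design

Fix an *operating point*, that is, a positive equilibrium $\xi^*=\xi_a(D^*)$. We write $y^*=y_a(D^*)$, and $\lambda^*,s_a^*,s_b^*$ for the values of $\lambda,s_a,s_b$ at $D^*$.

A law $\kappa$ as in Section II-B is *admissible* if:

- $\kappa=D^*$ on $[\theta,\infty)$ for some $\theta\in(0,y^*)$;
- $y_b(D_1)\ne0$.

The second requirement excludes the critical case where the washout of the methanogens is not hyperbolic. By the first, $u=D^*$ near $\xi^*$, so $\xi^*$ is locally exponentially stable in closed loop.

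Our criterion asks that the graph of the law run between the two steady-state curves:

$$
y_b(D)<y<y_a(D)\qquad\text{for all }y\in[0,y^*),\ D\in U(y).\tag{C}
$$

For all $y\ge0$ and $D\in U(y)$, it implies

$$
y>y_b(D),\qquad\text{and}\qquad y\ge y_a(D)\ \Longrightarrow\ y\ge y^*\text{ and }D=D^*.\tag{5}
$$

When $\alpha<1$, we use two further hypotheses.

- **(H1)** The function $\lambda+s_b$ is nonincreasing on $(0,D^*]$. Equivalently, $r_b$ is nondecreasing there.
- **(H2)** $\lambda^*(S_2-s_a^*)\le S_1(s_b^*-s_a^*)$.

Hypothesis (H1) does not involve the feed. The monotonicity of $\lambda+s_b$ is known to govern the shape of the open-loop operating diagram [4]. Its failure is what allows an increase of the dilution to remove bistability [12]. Since $\lambda^*<S_1$, Hypothesis (H2) holds whenever $S_2\le s_b^*$.

The proof that (C) gives global stability has three parts:

- a description of the extremal points of a limit set;
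- the exclusion of recurrent acidification;
- an analysis of the points where $s_1$ is largest.

### B. Extremal points of a limit set

**Lemma 2.** *Let $\kappa$ be admissible with $y_b(D_1)<0$. There are $\varepsilon_0>0$ and a compact subset $Q$ of the open orthant such that every solution with $u\in U_{\varepsilon_0}(y)$ is defined for all $t\ge0$ and eventually stays in $Q$.*

*Proof.* This is proved in the Appendix. ∎

Until the statement of Theorem 1, we assume that $\kappa$ is admissible and satisfies (C). We denote by $\Omega\subset Q$ the $\omega$-limit set of a closed-loop solution. A *solution through* a point of $\Omega$ means one that is defined on $\mathbb R$, stays in $\Omega$, and is at that point at $t=0$. We write $c=(c_1,c_2)$ and $x=(x_1,x_2)$.

The next lemma is a two-dimensional form of the classical fluctuation argument, which evaluates a differential equation at the extreme values of one variable.

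**Lemma 3.** *Let $\ell$ be a linear form on $\mathbb R^2$. At any point where $\ell(c)$ is minimal on $\Omega$,*

$$
\ell(x)\ge\ell(c),\qquad\text{and}\qquad \ell(y_1,y_2)=D\,\ell(c)\ \text{ for some }D\in U(y).
$$

*Proof.* Take a solution through the point. It is bounded and $u\ge D_1$, so (4) gives

$$
v(0)=(1-\alpha)\int_{-\infty}^0c(t)\,\alpha u(t)\exp\Big(-\alpha\int_t^0u\Big)\,dt.\tag{6}
$$

The weight of $c(t)$ in the integral has total mass one. Hence $x(0)=\alpha c(0)+v(0)$ is an average of values of $c$ on $\Omega$, which proves the inequality.

Suppose that the compact interval $\{\ell(y_1,y_2)-D\ell(c):D\in U(y)\}$ does not contain $0$. By upper semicontinuity, $\ell(c(t))$ is then strictly monotone near $t=0$. This is impossible at a minimum. ∎

Taking $\ell(c)=c_i$ shows that $c_i>0$ on $\Omega$, and that

$$
\mu_i(s_i)\le y_i/c_i\in U(y)\qquad\text{wherever }c_i\text{ is minimal on }\Omega.\tag{7}
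$$

Formula (6) holds at every point of $\Omega$. Thus $v_i\ge0$ on $\Omega$, and $x=c$ there if $\alpha=1$.

The dilution rate that momentarily keeps $s_1$ constant is

$$
\Delta=\frac{y_1}{c_1}=\mu_1(S_1-c_1)\Big(\alpha+\frac{v_1}{c_1}\Big),\qquad\text{so that}\quad\dot c_1=c_1(\Delta-u).
$$

On $\Omega$ we have $\partial\Delta/\partial c_1<0<\partial\Delta/\partial v_1$.

Let $\mathcal M\subset\Omega$ be the set where $c_1$ is minimal, and let $\bar d=\max_\Omega\mu_1(s_1)$. By (7),

$$
c_1=r_1(\bar d),\qquad\Delta\in U(y),\qquad\bar d\le\Delta\le D^*\qquad\text{on }\mathcal M.\tag{8}
$$

### C. Acidification cannot recur

Hypotheses (H1) and (H2) enter the proof of stability only through the following lemma.

**Lemma 4.** *Under (H1) and (H2), $c_2\ge r_a(\bar d)$ on $\Omega$. In particular, $s_2\le s_a(\bar d)$ on $\mathcal M$.*

*Proof.* Suppose that $m:=\min_\Omega c_2<r_a(\bar d)$, and let $P$ be a minimizer. By (7), at $P$ we have $D:=y/m\in U(y)$ and $\mu_2(s_2)\le D$. There are two cases.

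*Case 1: $s_2(P)\le s_a(D)$.* At $P$,

$$
s_2=S_2+c_1-m>S_2+r_1(\bar d)-r_a(\bar d)=s_a(\bar d).
$$

Hence $\bar d<D$, and

$$
m\ge S_2+r_1(\bar d)-s_a(D)>r_a(D).
$$

By (5), $D=D^*$ and $y(P)\ge y^*$. In particular, $\bar d<D^*$.

We claim that $\Delta<D^*$ on $\Omega$. Otherwise, at a maximizer of $\Delta$ we have $\Delta\ge D^*>\mu_1(s_1)$, and so $x_1>c_1$. Consider a solution through this point. Near $t=0$, the derivative $\dot v_1$ is bounded above by a negative constant, by (4), while $\dot c_1\ge c_1(\Delta-D^*)\ge-o(1)$. So $\Delta$ is strictly decreasing near $t=0$, which contradicts maximality. The claim follows.

Near $P$ the input is the constant $D^*$, so a solution through $P$ is $C^2$ near $t=0$. At $t=0$ we have $\dot c_2=0$ and $\dot x_2\le0$. The claim gives $\dot s_2=\dot c_1<0$. Since $s_2<\bar s$,

$$
\ddot c_2=\dot y=\mu_2'(s_2)x_2\dot s_2+\mu_2(s_2)\dot x_2<0.
$$

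This is impossible at a minimum of $c_2$.

*Case 2: $s_2(P)\ge s_b(D)$.* By (5), $m>r_b(D)$. Hence

$$
c_1(P)=s_2(P)+m-S_2>r_1(D)\ge S_1-\lambda^*.\tag{9}
$$

Let $\rho=\min_\Omega c_2/c_1$, attained at a point $R$. The form $c_2-\rho c_1$ attains its minimum $0$ at $R$. Lemma 3 gives $y_2=\rho y_1$ and $x_2\ge\rho x_1$ there. Dividing, we obtain

$$
\mu_2(s_2(R))\le\mu_1(s_1(R))=:d.\tag{10}
$$

Moreover, $c_1(R)=c_2(R)/\rho\ge m/\rho\ge c_1(P)$. As $c_1(R)=r_1(d)$, (9) shows that $d<D$. Hypothesis (H1) now gives

$$
c_2(R)\ge m>r_b(D)\ge r_b(d),
$$

which means that $s_2(R)<s_b(d)$. By (10), $s_2(R)\le s_a(d)$. Thus

$$
s_2(R)<s_a^*<s_b^*\le s_2(P).\tag{11}
$$

On the other hand, $c_2/c_1=1+(S_2-s_2)/c_1$, so the choice of $R$ gives

$$
S_2-s_2(R)\le\frac{c_1(R)}{c_1(P)}\,(S_2-s_2(P)).
$$

If $S_2\le s_2(P)$, the right side is at most $S_2-s_2(P)$, which contradicts (11). If $S_2>s_2(P)$, then (9), (11) and $c_1(R)<S_1$ yield

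$$
S_2-s_a^*<\frac{S_1}{S_1-\lambda^*}\,(S_2-s_b^*).
$$

This is the negation of (H2).

Both cases are impossible, which proves the first assertion. The second follows from (8) and $s_2=S_2+c_1-c_2$. ∎

### D. Behavior where the organic substrate is largest

A point of $\mathcal M$ may lie on a threshold, where the solution can cross or slide. The next lemma covers all these cases. It is here that the monotonicity of $\kappa$ is essential.

**Lemma 5.** *Let $\xi_0$ maximize $y$ on $\mathcal M$, let $\Delta_0=\Delta(\xi_0)$, and consider a solution through $\xi_0$.*

*(i) If $u(t)\ge\Delta_0$ for almost all small $t>0$, then $c_1$ is constant for small $t\ge0$.*

*(ii) $\dot y(\xi_0,\Delta_0)\le0$.*

*Proof.* Put $z(t)=\log(c_1(t)/c_1(0))$. Then $z\ge0$ and $\dot z=\Delta-u$. Let $Z(t)$ be the maximum of $z$ between $0$ and $t$. The letter $C$ denotes positive constants.

By Lemma 3, $v_1(0)\ge(1-\alpha)c_1(0)$. By (4), the function $w=v_1-v_1(0)$ therefore satisfies $\dot w\le-\alpha uw+Cz$. Integrating from $0$ gives $w\le CZ$ for small $t>0$, and $w\ge-CZ$ for small $t<0$. Since $\Delta$ is locally Lipschitz and increases with $v_1$,

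$$
\Delta-\Delta_0\le CZ\quad(t>0),\qquad\Delta-\Delta_0\ge-CZ\quad(t<0).\tag{12}
$$

If $u\ge\Delta_0$ to the right of $0$, then $\dot z\le CZ$. Hence $Z(t)\le CtZ(t)$, and $z=0$ for small $t>0$. This proves (i).

Likewise, if $u\le\Delta_0$ to the left of $0$, then $Z(t)\le C|t|Z(t)$, so $z=0$ for small $t<0$. There $u=\Delta$, and $\Delta\ge\Delta_0$ by (12). We have shown that

$$
u\le\Delta_0\text{ a.e. for small }t<0\quad\Longrightarrow\quad u=\Delta_0\text{ a.e. for small }t<0.\tag{13}
$$

To prove (ii), suppose that $F_0:=\dot y(\xi_0,\Delta_0)>0$. The function $\dot y(\xi,u)$ is affine in $u$. Let $F_1$ be its slope at $\xi_0$. Since $u-\Delta=-\dot z$ is bounded, integration gives

$$
y(t)-y(0)=F_0t-F_1z(t)+o(t).\tag{14}
$$

Recall that $\Delta_0\in U(y(0))$.

If $F_1\le0$, then $y(t)>y(0)$ for small $t>0$. As $\kappa$ is nondecreasing, $u\ge\Delta_0$ for these times.

If $F_1>0$, then $y(t)<y(0)$, and so $u\le\Delta_0$, for small $t<0$. By (13), $\Delta_0\in U(y')$ for some $y'<y(0)$. Hence $u\ge\Delta_0$ whenever $y>y'$, and in particular for small $t>0$.

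In both cases (i) applies, and the solution stays in $\mathcal M$ for small $t>0$. Then $z=0$, and (14) gives $y(t)>y(0)$. This contradicts the choice of $\xi_0$. ∎

### E. Global dynamics

**Theorem 1.** *Assume either that $\alpha=1$, or that $0<\alpha<1$ and (H1), (H2) hold. For an admissible law $\kappa$, the following statements are equivalent:*

*(a) $\xi^*$ is globally asymptotically stable in the open positive orthant;*

*(b) $\xi^*$ is the only positive equilibrium of the closed loop;*

*(c) Condition (C) holds.*

*Proof.* Clearly (a) implies (b).

*(b) implies (c).* The set $\Gamma=\{(y,D):0<y<y^*,\ D\in U(y)\}$ is connected. The inequalities of (C) hold at its points $(y,D^*)$ with $y$ close to $y^*$. If they failed somewhere on $\Gamma$, some point of $\Gamma$ would satisfy $y=y_j(D)$ with $j\in\{a,b\}$. Then $\xi_j(D)$ would be a positive closed-loop equilibrium with output below $y^*$, contrary to (b). So the inequalities hold on $\Gamma$.

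Letting $y\to0$ gives $y_b(D_1)\le0$, and admissibility makes this strict. Finally, $y_a(D_1)>0$ because $r_a(D_1)\ge r_a(D^*)$.

*(c) implies (a).* Since $\xi^*$ is locally asymptotically stable, it suffices to show that it belongs to every limit set $\Omega$. We first show that

$$
\dot y(\xi,\Delta(\xi))>0\qquad\text{for all }\xi\in\mathcal M\text{ with }y<y^*.\tag{15}
$$

Apply Lemma 1 with $D=\Delta(\xi)\in U(y)$. Here $\sigma=S_2+r_1(\bar d)-y/D$.

- If $\alpha=1$, then $x_1=c_1$, so $D=\bar d$. Condition (C) reads $s_a(D)<\sigma<s_b(D)$, which is case (i).
- If $\alpha<1$, then (8) and Lemma 4 give $s_2\le s_a(\bar d)\le s_a(D)$. By (C), $\sigma>S_2+r_1(D)-r_a(D)=s_a(D)$. This is case (ii).

Let $\xi_0$ maximize $y$ on $\mathcal M$. By (15) and Lemma 5(ii), $y(\xi_0)\ge y^*$. Along a solution through $\xi_0$ we therefore have $u=D^*=\Delta(\xi_0)$ near $t=0$. By Lemma 5(i), $c_1$ is constant for small $t\ge0$. Then $y_1=D^*c_1$ is constant, and so is $x_1$. Thus the first step is at its positive equilibrium for $D^*$.

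As long as $y>\theta$, the input remains $D^*$. The first step then stays at equilibrium, and the solution stays in $\mathcal M$ with $\Delta=D^*$. By (15), $y$ cannot fall below $y^*$. Hence $u=D^*$ and $y\ge y^*$ for all $t\ge0$.

The second step is now planar and cooperative, so the solution converges to an equilibrium for $u\equiv D^*$. This equilibrium lies in $\Omega$ and has output at least $y^*$, so it is $\xi^*$. ∎

Convergence remains exact when the measurement is slightly wrong.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that (C) holds. There is $\varepsilon>0$ such that $\xi^*$ is globally asymptotically stable under $u\in U_\varepsilon(y)$.*

*Proof.* Choose an open neighborhood $\mathcal V$ of $\xi^*$ from which the solutions with $u\equiv D^*$ converge to $\xi^*$ while keeping $y>(\theta+y^*)/2$. For $\varepsilon<(y^*-\theta)/2$, these are the only solutions under $U_\varepsilon$ that start in $\mathcal V$.

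If the statement were false, Lemma 2 would give $\varepsilon_k\to0$ and solutions under $U_{\varepsilon_k}$ that, after a time shift, stay in $Q\setminus\mathcal V$ for all $t\ge0$. By the Arzelà–Ascoli theorem and the closure property, some solution under $U$ would stay in $Q\setminus\mathcal V$. This contradicts Theorem 1. ∎

Sufficiently small delays and sampling periods are also covered. Indeed, for any input with values in $[D_1,D^*]$, the state eventually stays in a fixed bounded set (see the proof of Lemma 2), on which $y$ is uniformly Lipschitz in time.

## V. Implementation of the control law

### A. How to satisfy Condition (C) with finitely many regions

**Proposition 1.** *An operating point $\xi^*$ is globally stabilized by some quantized law (3) in each of the following cases:*

*(i) (H1) holds, and either $\alpha=1$ or (H2) holds;*

*(ii) $\alpha=1$ and $y_a$ is increasing on $(0,D^*]$.*

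*Proof.* Choose $D_1<D^*$ with $y_b(D_1)<0$, and put $D_n=D^*$. By Theorem 1, it suffices to satisfy (C).

(i) Take $r$ with $\max\{0,r_b(D^*)\}<r<r_a(D^*)$. Choose the intermediate rates so that $D_{i+1}/D_i<r_a(D^*)/r$, and set $\theta_i=rD_{i+1}$. For $\theta_1\le y<y^*$ and $D\in U(y)$,

$$
r_b(D)<r\le y/D<r_a(D^*)\le r_a(D).
$$

For $0\le y<\theta_1$, we have $y_b(D_1)<y<y_a(D_1)$.

(ii) Take $g\in(0,y_a(D_1))$ such that $y_a-y_b\ge g$ on $[D_1,D^*]$. Choose the rates so that $y_a(D_{i+1})-y_a(D_i)<g/2$, and set $\theta_i=y_a(D_i)-g/2$. Then $y_b(D)<\theta_i<y_a(D)$ for $D\in[D_i,D_{i+1}]$, and (C) follows. ∎

For the standard kinetics, the inequalities of [1], written with the two-step functions $y_a$ and $y_b$, turn out to be necessary and sufficient.

**Proposition 2.** *Consider the kinetics (2), in case (i) of Proposition 1. An admissible quantized law is globally stabilizing if and only if*

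$$
y_b(D_1)<0,\qquad y_b(D_{i+1})<\theta_i<y_a(D_i)\quad(1\le i<n).\tag{16}
$$

*Suppose also that $y_a$ is increasing on $(0,D^*]$. Set $E_0=0$ and $y_a(0)=0$. As long as $y_a(E_k)\le y_b(D^*)$, define $E_{k+1}\in(0,D^*]$ by $y_b(E_{k+1})=y_a(E_k)$. The least number of regions of a stabilizing admissible law is the first $n$ such that $y_a(E_{n-1})>y_b(D^*)$.*

*Proof.* Admissibility gives $D_n=D^*$ and $\theta_{n-1}<y^*$, so (C) implies (16). For the converse, note two facts. First, $r_b$ is analytic, nonconstant and nondecreasing, so $y_b$ changes sign at most once and is strictly increasing where it is nonnegative. Second, $\lambda$ and $s_a$ are increasing and convex, so $y_a$ is concave. Under (16), for $D\in[D_i,D_{i+1}]$ we thus have

$$
y_b(D)\le\max\{0,y_b(D_{i+1})\}<\theta_i<\min\{y_a(D_i),y_a(D_{i+1})\}\le y_a(D).
$$

Together with $y_b(D_1)<0$, this gives (C).

By induction, (16) forces $D_i<E_i\le D^*$ as long as $E_i$ is defined. Since $D_n=D^*$, this proves the lower bound on $n$. In particular, the recursion stops, by Proposition 1. To attain the bound, choose $D_{n-1},\dots,D_1$ in this order, each $D_i$ close enough to $E_i$ from below. Then take $\theta_i$ just below $y_a(D_i)$. ∎

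### B. Numerical example

Let $\chi=\lambda'/|s_b'|$, so that (H1) reads $\chi\le1$ on $(0,D^*]$. For the kinetics (2), implicit differentiation gives

$$
\chi(D)=\frac{\bar\mu_1\lambda(D)^2}{\bar\mu_2K_1}\Big(\frac1{K_I}-\frac{K_2}{s_b(D)^2}\Big).\tag{17}
$$

In our units (days and mmol/L), the parameters identified in [2] are

$$
\alpha=0.5,\quad\bar\mu_1=2.4,\quad K_1=19.63,\quad\bar\mu_2=1.48,\quad K_2=9.28,\quad K_I=256.
$$

Here $D<\mu_2(\bar s)\approx1.072$, so $\lambda<15.9$ and $\chi<0.09$. Thus (H1) holds for every operating point.

Take $S_1=300$, $S_2=50$ and $D^*=1$. The open loop is bistable, and (H2) holds because $s_b^*\approx98.8$. The steady-state outputs are:

| $D$ | $y_b(D)$ | $y_a(D)$ |
|---|---|---|
| 0.60 | −15.3 | 202.2 |
| 0.85 | 138.5 | 276.9 |
| 1.00 | 237.1 | 311.9 |

These three rates, with thresholds $\theta_1=170$ and $\theta_2=255$, satisfy (16). They therefore globally stabilize the digester. No admissible law with two regions does so, since $E_1<0.63$ and $y_a(E_1)<221<y_b(D^*)$.

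### C. When (H1) is not verified: risk of oscillation

Without retention, Theorem 1 needs neither (H1) nor (H2). This changes as soon as $\alpha<1$.

**Theorem 2.** *Consider the kinetics (2) with $\alpha<1$, and let $\bar D=\min\{\bar\mu_1,\mu_2(\bar s)\}$.*

*(i) Suppose that $\chi(\delta)>\max\{1,\alpha/(1-\alpha)\}$ for some $\delta\in(0,\bar D)$. Then there are a feed, an operating point and an admissible law satisfying (C) whose closed loop has a nonconstant positive periodic solution.*

*(ii) Suppose that $\alpha<1/2$ and that (H1) fails for a given $D^*<\bar D$. Then the same conclusion holds with this $D^*$ and with a feed satisfying (H2).*

*In both cases, there are examples with a continuous law and examples with a quantized law (3).*

*Proof.* This is proved in the Appendix. ∎

By (5), $\xi^*$ is the only positive equilibrium in these examples. By (17), $\chi(\delta)$ is proportional to $K_1$, so (i) gives counterexamples for every $\alpha<1$. For $\alpha<1/2$ and Monod–Haldane kinetics, Theorems 1 and 2 together give an exact characterization: Condition (C) guarantees global stability for all admissible laws and all feeds satisfying (H2) if and only if (H1) holds.

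## VI. Conclusion

For the two-step digester, global stability under an admissible methane feedback can be read from two steady-state curves. This holds without retention, and with retention under (H1) and (H2), even though trajectories may cross the sensor thresholds in both directions. When (H1) fails, retention can produce oscillations that the steady states do not reveal.

Several questions remain open. We do not know whether (H2) can be removed, nor the exact kinetic condition for $1/2\le\alpha<1$. The stability of the periodic orbits of Theorem 2 has not been determined. Finally, Corollary 1 gives no explicit bound on the overlaps, whereas [1] has explicit conditions for one step.

## Appendix

### Proof of Lemma 2

Let $u$ be any input with values in $[D_1,D^*]$. We have $c_i\le S$ and $\dot c_i\ge-uc_i$. So $c_i$ is bounded, and by (4) so is $v_i$. Solutions therefore exist for all $t\ge0$. Moreover, $\liminf c_i\ge0$ and $\limsup v_i\le(1-\alpha)S$, so every solution eventually stays in $[0,S+1]^4$. All constants below are independent of the solution.

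We show, for $i=1$ and then $i=2$, that there are $\eta,T>0$ such that, for almost all sufficiently large $t$,

$$
x_i\le\eta\text{ on }[t-T,t]\quad\Longrightarrow\quad\mu_i(s_i(t))-u(t)\ge\eta.\tag{18}
$$

This implies that $x_i$ eventually exceeds $\eta$, and afterwards stays above $\eta e^{-D^*T}$.

By (4), the premise of (18) gives $|c_i(t)|\le C(\eta+e^{-D_1T})$. For $i=1$, this makes $s_1(t)$ as close to $S_1$ as we wish, and (18) follows from $\mu_1(S_1)>D^*$. Also $\dot s_1\ge D_1S_1-Cs_1$. Hence $(s_1,x_1)$ eventually stays in a fixed compact subset $Q_1$ of the open quadrant.

For $u\equiv D_1$, the first step converges to an equilibrium, by Section III. By the preceding paragraph, this equilibrium is $(\lambda(D_1),r_1(D_1))$. Being also stable, it attracts $Q_1$ uniformly.

Now let $i=2$. Since $\kappa$ is continuous at $0$, the premise of (18) makes $u$ uniformly close to $D_1$ on $[t-T,t]$ when $\eta$ and $\varepsilon_0$ are small. Choose first $T$ large, and then $\eta$ and $\varepsilon_0$ small. By continuous dependence on the input, $s_2(t)=S_2+c_1(t)-c_2(t)$ is then as close as we wish to $S_2+r_1(D_1)$. This number lies in $(s_a(D_1),s_b(D_1))$, because $r_b(D_1)<0<r_a(D_1)$. So (18) holds.

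Finally, $\dot s_2\ge y_1-Cs_2$ gives a positive eventual lower bound for $s_2$. ∎

### Proof of Theorem 2

We construct a small periodic solution near a saddle $\xi_b(\delta)$, along which $y=y_b(u)+\nu u$ for a constant $\nu>0$. For $\nu=0$, this relation defines a closed loop with a curve of equilibria. The construction perturbs a Hopf point on such a curve, a configuration studied in [13]. We give a direct proof.

**Step 1: parameters.** For $\delta$ with $\chi(\delta)=1+\eta>1$, put $L_1=\delta\lambda'(\delta)$ and $L_2=-\delta s_b'(\delta)$, so that $L_1=(1+\eta)L_2$. We parametrize the feed by $\beta,B>0$:

$$
A=\beta/\eta,\qquad S_1=\lambda(\delta)+AL_1,\qquad S_2=s_b(\delta)+BL_2-AL_1.
$$

Then $r_1(\delta)=AL_1$ and $r_b(\delta)=BL_2$. The sum $S$, and hence the functions $y_a$ and $y_b$, do not depend on $\beta$.

In case (i), we fix $\delta$ and let $B\to\infty$. We also fix $D^*\in(\delta,\bar D)$ with $\lambda(D^*)<\lambda(\delta)+L_1$.

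In case (ii), $\chi$ tends to $0$ at $0$ and exceeds $1$ somewhere in $(0,D^*)$. So there is a sequence $\delta\to\delta_0\in(0,D^*)$ along which $\eta\to0^+$. We take $B=2(1+\zeta)/\eta$, where $0<\zeta<(s_b^*-s_a^*)/\lambda^*$ is fixed.

In both cases $B\to\infty$ and $\eta\to\eta_0\ge0$. The hypotheses give

$$
\omega_0^2:=(2+\eta_0)(1-\alpha)-1>0.
$$

Step 2 will select $\beta\to2+\eta_0$. For $B$ large, it follows that $S_2>0$, $S_1>\lambda^*$ and $r_a(D^*)>0$, so $\xi_a(D^*)$ is an operating point. In case (ii), $S_2/S_1\to\zeta$, so (H2) holds strictly.

**Step 2: linearization.** Use the time $\tau$ defined by $d\tau=u\,dt$, and set $g_i=\mu_i(s_i)/u-1$. Then

$$
c_i'=y_i/u-c_i,\qquad x_i'=\alpha(y_i/u-x_i)=\alpha g_ix_i.\tag{19}
$$

Write $u=\delta e^{\varphi}$ and linearize at $\xi_b(\delta)$. Let $p$ be the Laplace variable, and put $q=p(p+1)/(p+\alpha)$.

Let $w_i$ be the relative variation of $y_i/u$. By (19), the relative variations of $c_i$ and $x_i$ are $w_i/(p+1)$ and $\alpha w_i/(p+\alpha)$. Since $y_i/u=(1+g_i)x_i$, we get $g_i=pw_i/(p+\alpha)$. So the relative variation of $c_i$ is $g_i/q$.

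The variations of $s_1$ and $s_2$ are $L_1(g_1+\varphi)$ and $-L_2(g_2+\varphi)$. The definitions of $c_1$ and $c_2$ therefore give

$$
Ag_1/q=-(g_1+\varphi),\qquad Bg_2/q=-(1+\eta)(g_1+\varphi)+g_2+\varphi.
$$

Solving, we find

$$
g_1=-\frac{q}{q+A}\,\varphi,\qquad w_2=G(p)\varphi,\qquad G(p)=\frac{(p+1)(q-\beta)}{(q+A)(B-q)}.
$$

The value $G(0)=-\eta/B$ equals $\delta r_b'(\delta)/r_b(\delta)$, and $G(\infty)=-1$. A direct computation gives

$$
G(p)-G(0)=\frac{qN(p)}{(p+1)(q+A)(B-q)},
$$

where

$$
N(p)=p^2+(2+\eta-\beta)p+1+\eta-\alpha\beta-\frac{(p+1)(\eta q+\beta)}{B}.
$$

For $(\eta,1/B)=(\eta_0,0)$, the map $(\omega,\beta)\mapsto N(i\omega)\in\mathbb C$ vanishes at $(\omega_0,2+\eta_0)$. Its partial derivatives there are $-2\omega_0$ and $-\alpha-i\omega_0$, which are independent over $\mathbb R$. By the implicit function theorem, for $B$ large the map

$$
(\omega,\beta)\longmapsto G(i\omega)-G(0)\tag{20}
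$$

has a nondegenerate zero, which tends to $(\omega_0,2+\eta_0)$.

At this zero, $(p+\alpha)N(p)$ is a real cubic with roots $\pm i\omega$, so its third root is real. Hence

$$
G(ik\omega)\ne G(0)\qquad\text{for all integers }|k|\ge2.\tag{21}
$$

**Step 3: a periodic solution.** Let $\mathcal X$ be the space of continuous $2\pi$-periodic functions with mean zero. Let $\mathcal X_2\subset\mathcal X$ consist of those with no first harmonic. For $\psi\in\mathcal X_2$, take

$$
\varphi(\tau)=\varepsilon\big(\cos\omega\tau+\psi(\omega\tau)\big).
$$

The saddle $\xi_b(\delta)$ is hyperbolic. For small $\varepsilon$, this input therefore has a unique nearby response of the same period. As a function of the phase $\omega\tau$, it depends smoothly on $(\varepsilon,\psi,\omega,\beta)$. Let $\Phi(\varepsilon,\psi,\omega,\beta)\in\mathcal X$ be the function

$$
\frac{y/u-r_b(u)}{\varepsilon\,r_b(\delta)}
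$$

along this response, minus its mean. The numerator vanishes for $\varepsilon=0$, so $\Phi$ extends smoothly to $\varepsilon=0$. There it is the image of $\cos+\psi$ under the Fourier multiplier $G(ik\omega)-G(0)$.

Thus $\Phi$ vanishes when $\varepsilon=0$, $\psi=0$ and $(\omega,\beta)$ is the zero of (20). At this point, its derivative in $\psi$ is $(\eta/B-1)$ times the identity plus a compact operator, since $G+1$ is strictly proper. It is injective by (21), and hence an automorphism of $\mathcal X_2$. The derivative in $(\omega,\beta)$ is an isomorphism onto the first harmonics, because the zero of (20) is nondegenerate.

The implicit function theorem now gives a zero of $\Phi$ for each small $\varepsilon\neq0$, with $\psi=O(\varepsilon)$. This is a nonconstant positive periodic solution along which

$$
y/u-r_b(u)=\nu\tag{22}
$$

for a constant $\nu$, which tends to $0$ with $\varepsilon$.

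**Step 4: the sign of $\nu$.** Let $\langle\cdot\rangle$ denote the mean in $\tau$. By (19), $\langle y/u\rangle=\langle c_2\rangle$ and $\langle g_i\rangle=0$. Averaging (22) gives

$$
\nu=\big\langle\lambda(u)-\lambda(u(1+g_1))\big\rangle+\big\langle s_b(u)-s_b(u(1+g_2))\big\rangle.\tag{23}
$$

For a smooth function $F$, and $g=O(\varepsilon)$ of mean zero, Taylor's formula gives

$$
\big\langle F(u)-F(u(1+g))\big\rangle=-(\delta F'+\delta^2F'')\langle\varphi g\rangle-\tfrac12\delta^2F''\langle g^2\rangle+O(\varepsilon^3),
$$

with derivatives evaluated at $\delta$.

Put $h=q/(q+A)$, evaluated at $p=i\omega$. The first mean in (23) equals

$$
\frac{\varepsilon^2}{2}\Big[L_1\operatorname{Re}h+\delta^2\lambda''(\delta)\big(\operatorname{Re}h-\tfrac12|h|^2\big)\Big]+O(\varepsilon^3).
$$

We have $\lambda''>0$, and

$$
\operatorname{Re}h=|h|^2+\frac{\eta\beta\operatorname{Re}q}{|\eta q+\beta|^2},\qquad\operatorname{Re}q=\frac{(1-\alpha)\omega^2}{\alpha^2+\omega^2}>0.
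$$

So the bracket is at least $C_1\eta$, where $C_1>0$ is uniform in the limit of Step 1.

To first order, $g_2$ is a sinusoid of amplitude at most $|\varepsilon G(i\omega)|=|\varepsilon|\eta/B$. The second mean in (23) is therefore bounded in absolute value by $C_2\varepsilon^2\eta/B+O(|\varepsilon|^3)$, with $C_2$ also uniform. Fixing $B$ large and then $\varepsilon$ small, we obtain

$$
0<\nu<s_b^*-s_a^*.\tag{24}
$$

**Step 5: a continuous law.** Define

$$
Y(D)=y_b(D)+\nu D=D(S+\nu-\lambda(D))-Ds_b(D).
$$

The function $s\mu_2(s)$ increases to $\bar\mu_2K_I$. Hence $Ds_b(D)$ is decreasing in $D$, and $Y(0^+)=-\bar\mu_2K_I<0$. Since $S\to\infty$ with $B$, we may assume that $B$ was fixed large enough for $Y'>0$ on $(0,D^*]$. Also $Y(\delta)>0$.

Let $\kappa_\nu=Y^{-1}$ on $[0,Y(D^*)]$, and $\kappa_\nu=D^*$ beyond. By (24), $y_b<Y<y_a$ on $(0,D^*]$. So $\kappa_\nu$ is admissible and satisfies (C). By (22), the periodic solution of Step 3 solves its closed loop.

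**Step 6: a quantized law.** Keep $\varepsilon$ fixed. Given $(\xi_0,\omega,\beta,\nu)\in\mathbb R^7$ near the values just found, solve the closed loop of $\kappa_\nu$ from $\xi_0$ for $0\le\tau\le2\pi/\omega$. Let $\Psi\in\mathbb R^7$ consist of $\xi(2\pi/\omega)-\xi_0$ and the three real Fourier coefficients of orders $0$ and $1$ of $\log(u/\delta)-\varepsilon\cos\omega\tau$.

Our periodic solution is a zero of $\Psi$, and this zero is nondegenerate. Indeed, a vector in the kernel of $d\Psi$ gives a periodic variation of the state, for which the variation of $\log u$ lies in $\mathcal X_2$ and that of $y/u-r_b(u)$ is constant. It thus gives an element of the kernel of the derivative of $\Phi$ in $(\psi,\omega,\beta)$. That derivative is invertible for small $\varepsilon$, so the variations of $u$, $\omega$ and $\beta$ vanish. By hyperbolicity, the variation of the state vanishes too, and then so does that of $\nu$.

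By Brouwer degree, every continuous map that is uniformly close enough to $\Psi$ on a small closed ball around this zero also vanishes in the ball. We take the ball small enough that (24) and the strict inequalities on the feed hold throughout it.

Let $\Theta(D)=(D^*/n)\lfloor nD/D^*\rfloor$, with $n$ large. By compactness, the quantized law $\Theta\circ\kappa_\nu$ is admissible and satisfies (C) for all parameters in the ball. Choose Lipschitz nondecreasing functions $\Theta_k$, within $2D^*/n$ of the identity, whose graphs converge to the graph of $\Theta$ with its jumps filled in. By Gronwall's inequality, replacing $\kappa_\nu$ by $\Theta_k\circ\kappa_\nu$ changes $\Psi$ by $O(1/n)$, uniformly in $k$. For each $k$, we thus obtain a periodic solution with parameters in the ball.

Along a subsequence, the parameters and the solutions converge. By the closure property, the limit is a periodic solution for the quantized law $\Theta\circ\kappa_\nu$. If the ball is small and $n$ is large, it is uniformly close to the solution of Step 3, so it is positive and nonconstant. ∎
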